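\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bth}{\boldsymbol{\theta}}

\title{Mean-Square Convergence and Optimal Sample Size of Network Polynomial Chaos Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Network polynomial chaos expansion (PCE) estimates the Sobol indices of a process on a directed acyclic graph by composing small expansions. Its existing guarantee is convergence in probability, with exact coefficients and with polynomial orders that grow from layer to layer at an unspecified speed. This paper first shows that no relation between the orders is needed and that the convergence holds in mean square. It then treats coefficients estimated from a single sample of size $m$. After a modification of the normal equations, the mean squared error for an output bounded by one is at most $36\sum_k\{\epsilon_k^2+N_k/(m-1)\}$, where $\epsilon_k$ and $N_k$ are the truncation error and the number of terms of the $k$th local expansion. The bound holds on every directed acyclic graph, requires no smoothness or density, and has no factor that depends on the depth. It extends to unbounded outputs and noisy nodes. On every tree whose non-source nodes have between $2$ and $d$ direct predecessors, the bound is minimax optimal up to a constant that depends only on $d$.

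\textit{Note to Practitioners--}Many production processes record intermediate quantities along with the inputs and the output. This paper tells how many complete records suffice to rank the inputs by their effect on the output variance. Once the local expansions are accurate enough, the required number is proportional to their total number of terms, and the same records can be used at every stage. Ordinary least squares does not have this guarantee, so we give a replacement for it.
\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{educing} the variability of a process starts with finding the inputs that cause it. The Sobol indices \cite{sobol} assign a share of the output variance to each input, and they can be read from the coefficients of a polynomial chaos expansion (PCE) of the output \cite{sudret}. With many inputs, however, a PCE has more coefficients than the available observations can determine.

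Liu, Banerjee, and Choe \cite{liu} addressed this difficulty for processes described by a directed acyclic graph (DAG) with observed intermediate nodes. Their network PCE expands the output in its direct predecessors, expands the resulting basis functions in their own predecessors, and repeats until it reaches the inputs. Their main result \cite[Theorem 3]{liu} gives increasing functions $\gamma^{(l)}$ such that the prediction converges in probability if the order in iteration $l+1$ is $\gamma^{(l)}$ of the number of terms in iteration $l$. The growth of $\gamma^{(l)}$ is left open. Moreover, convergence in probability does not imply convergence of the Sobol indices, and the theorem involves no sample size.

Finite-sample theory is well developed for a single expansion. The standard bounds for least squares restrict the size of the basis functions \cite{cohen}, and they yield risk bounds for Sobol indices \cite{panin}. Such restrictions are hard to verify inside a network, where the distributions of the intermediate nodes are unknown and may be singular. The nonpolynomial predictor of Forster and Warmuth \cite{fw,mourtada} avoids them.

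For composed regressions, the closest bounds known to us deteriorate with the depth. The bound of Yang, Kuchibhotla, and Tchetgen Tchetgen \cite[Corollary 1]{yang} for the Forster--Warmuth predictor with estimated responses uses a separate sample and multiplies the inherited error by $\sqrt6$. Iterating it gives a factor exponential in the depth. For tree tensor networks learned from actively chosen points, the bound of Haberstich, Nouy, and Perrin \cite[Theorem 3.3]{haberstich} also contains such a factor. Results on compositional regression \cite{schmidt,nagler} concern a different setting: they need no intermediate observations, but assume smooth node functions and no internal noise.

This paper makes three contributions.
\begin{enumerate}
\item With exact coefficients, network PCE converges in mean square whenever all orders tend to infinity, at any relative speeds (Theorem~\ref{thm:exact}). This settles the question about $\gamma^{(l)}$.
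\item Our main result is a finite-sample bound for a stabilized network PCE (Theorem~\ref{thm:main}). The model is a polynomial and uses the same observations in every step. Its squared errors add over the steps with an absolute constant.
\item On trees, a lower bound for all estimators matches this bound uniformly in the size and depth of the network (Theorem~\ref{thm:lower}).
\end{enumerate}
The main difficulty is that the error entering a step depends on the data used in that step. We make each fitting operator a contraction and study an adjoint sequence that runs from the inputs to the output. This sequence does not depend on how the observations of independent branches are paired in the current step, so the randomness of that pairing remains available.

Sec.~\ref{sec:back} collects background material. Sec.~\ref{sec:method} defines the models and proves the results. Sec.~\ref{sec:app} evaluates the bounds for two manufacturing processes, and Sec.~\ref{sec:concl} discusses what remains open.

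\section{Technical Background}\label{sec:back}

This section reviews the PCE, its relation to the Sobol indices, and a variance bound for permuted samples. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of the $\mathcal L^2$ space at hand.

\subsection{Polynomial chaos expansion (PCE)}

For a random vector $\bx$ with finite moments, let $\Pi_p(\bx)$ be the space of polynomials in $\bx$ of total order at most $p$. The \emph{exact PCE} of order $p$ of a square-integrable variable is its orthogonal projection onto $\Pi_p(\bx)$. It has the form $\bth^T\bpsi(\bx)$, where $\bpsi$ lists an orthonormal basis. Given observations $(Z_i,Y_i)$, $i=1,\dots,m$, put $\boldsymbol b=m^{-1}\sum_i\bpsi(Z_i)Y_i$. Least squares solves $\{m^{-1}\sum_i\bpsi(Z_i)\bpsi(Z_i)^T\}\bth=\boldsymbol b$, while quasi-regression \cite{an} takes $\bth=\boldsymbol b$.

\subsection{Hoeffding decomposition and Sobol indices}

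A square-integrable function of independent inputs $\bxi$ has an orthogonal decomposition $f=\sum_u f_u(\bxi_u)$, in which $f_u$ has mean zero in each of its arguments. For $u\ne\emptyset$, the Sobol index is $S_u(f)=\|f_u\|^2/\Var f$, and the total index is $ST_u(f)=\sum_{u'\cap u\neq\emptyset}S_{u'}(f)$. Panin \cite[Theorem 1]{panin} proved that, for nonconstant $f,g\in\mathcal L^2$,
\begin{equation}\label{eq:panin}
\mathrm{err}(g,f):=\max_u\max\big\{|S_u(g)-S_u(f)|,\ |ST_u(g)-ST_u(f)|\big\}\le\frac{\|g-f\|}{\sqrt{\Var f}}.
\end{equation}
We assign zero indices to a constant $g$. Eq.~\eqref{eq:panin} still holds in that case, since its right side is at least one.

\subsection{Variance of a permuted sample}

The next lemma is Owen's bound for Latin hypercube sampling \cite{owen}, in the form that we need.

\begin{lemma}\label{lem:perm}
Let $Z_1,\dots,Z_m$, $m\ge2$, be the rows of an array with independent columns. Suppose that column $j$ is either an i.i.d.\ sample from $\mu_j$, or a uniformly random ordering of $m$ fixed points with empirical law $\mu_j$. Let $\nu=\bigotimes_j\mu_j$ and $f\in\mathcal L^2(\nu)$. Then $m^{-1}\sum_if(Z_i)$ has mean $\int f\,d\nu$ and variance at most $(m-1)^{-1}\int f^2d\nu$.
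\end{lemma}

\begin{proof}
Each row has law $\nu$. For $i\neq i'$, the Hoeffding components satisfy $\E[f_u(Z_{i'})\mid Z_i]=f_u(Z_i)\prod_{j\in u}c_j$, where $c_j=0$ for an i.i.d.\ column and $c_j=-1/(m-1)$ for a permuted one. For $u\ne\emptyset$ the product is at most $(m-1)^{-2}$. The variance of the average is therefore at most $\{1/m+1/(m(m-1))\}\Var_\nu f=\Var_\nu f/(m-1)$.
\end{proof}

\section{Methodology}\label{sec:method}

We first describe the network and recall network PCE. We then introduce its stabilized version and analyze both models.

\subsection{Directed acyclic graph}

Let $G$ be a finite DAG with a non-source output node $v_y$, to which every other node has a path. Node $v$ carries a real variable $x_v$, and $\bx_U=(x_v)_{v\in U}$. The source nodes carry the inputs $\bxi$, and $y=x_{v_y}$. A non-source node satisfies
\[
x_v=f_v(\bx_{\mathrm{pa}(v)},\eta_v),
\]
where $\mathrm{pa}(v)$ is its set of direct predecessors, $f_v$ is an unknown measurable function, and $\eta_v$ is unobserved noise.

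\begin{assumption}\label{ass:net}
The inputs and noises are mutually independent, the inputs have known laws with finite moments of all orders, and $\E y^2<\infty$. In addition, at least one of the following holds.
\begin{enumerate}
\item The network is deterministic: no $f_v$ depends on $\eta_v$.
\item The graph is graded: for each non-source node, all paths from it to $v_y$ have the same length.
\end{enumerate}
\end{assumption}

The first case is the setting of \cite{liu} and allows any DAG. For the second case, any DAG can be made graded by inserting nodes that copy their predecessor. The target is $\bar y=\E[y\mid\bxi]$, which equals $y$ in the deterministic case.

For a set $U$ of nodes, let $\mathscr P(U)$ consist of the direct predecessors of its nodes together with the source nodes in $U$. The \emph{layers} are $V_0=\{v_y\}$ and $V_l=\mathscr P(V_{l-1})$. Let $L$ be the first index for which $V_L$ is the set of source nodes.

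Let $\An(U)$ consist of $U$ and all nodes with a path to $U$. Join $v,v'\in U$ if $\An(v)\cap\An(v')\ne\emptyset$, and call the connected components the \emph{blocks} of $U$. This is the graphical form of the mutually independent decomposition in \cite{liu}, where the edges encode all dependencies. In particular, nodes with a common ancestor stay together even if their variables happen to be independent. A block is either a single source node or contains a non-source node. In the latter case we call it \emph{inner}.

List the inner blocks of $V_0,\dots,V_{L-1}$, layer by layer, as $B_1,\dots,B_K$. Starting from $U_0=\{v_y\}$, define
\[
D_k=\mathscr P(B_k),\qquad R_k=U_{k-1}\setminus B_k,\qquad U_k=D_k\cup R_k,\qquad d_k=|D_k|.
\]
Step $k$ thus replaces the block $B_k$ of $U_{k-1}$ by the blocks of $D_k$. Every layer occurs among the sets $U_k$, and $\bx_{U_K}=\bxi$. We use two facts.
\begin{itemize}
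\item[(F1)] The vectors $\bx_{\An(C)}$, for the blocks $C$ of $U_k$, are mutually independent. Indeed, they depend on disjoint sets of inputs and noises.
\item[(F2)] We have $\bx_{B_k}=F_k(\bx_{D_k},\boldsymbol\eta_k)$ for a measurable $F_k$ and a noise vector $\boldsymbol\eta_k$ independent of $\bx_{\An(U_k)}$. In the deterministic case $\boldsymbol\eta_k$ is absent. In the graded case, no non-source node of $B_k$ lies in $\An(U_k)$.
\end{itemize}

Write $z$ for a value of $\bx_{D_k}$ and $\omega$ for a value of $\bx_{R_k}$. Let $y_0$ be the identity function and set
\begin{equation}\label{eq:yk}
y_k(z,\omega)=\E_{\boldsymbol\eta_k}\,y_{k-1}\big(F_k(z,\boldsymbol\eta_k),\omega\big).
\end{equation}
The sets $\An(U_k)$ decrease, so (F2) and induction give $y_k(\bx_{U_k})=\E[y\mid\bx_{\An(U_k)}]$. Hence $y_K=\bar y$. In a deterministic network, $y_k$ is simply $y$ written as a function of $\bx_{U_k}$.

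The \emph{local truncation error} and the \emph{local number of terms} are
\begin{equation}\label{eq:eps}
\epsilon_k(p)=\inf_P\big\|y_k(\bx_{U_k})-P(\bx_{D_k},\bx_{R_k})\big\|,\qquad N_k(p)=\binom{p+d_k}{d_k}.
\end{equation}
Here $P(z,\omega)$ ranges over polynomials of order at most $p$ in $z$ whose coefficients are arbitrary measurable functions of $\omega$.

\subsection{Network PCE}\label{sec:npce}

Fix orders $p^{(1)},\dots,p^{(L)}$ and put $\hat y^{(0)}=y$. In iteration $l$, network PCE \cite{liu} writes $\hat y^{(l-1)}$ as a linear combination of products $\prod_B\psi_B(\bx_B)$ over the blocks $B$ of $V_{l-1}$. It replaces each factor by a PCE $\hat\psi_B$ of order $p^{(l)}$ in $\bx_{\mathscr P(B)}$, and the result is $\hat y^{(l)}$. One may also drop the orthonormal terms of total order above $p^{(l)}$, that is, project onto $\Pi_{p^{(l)}}(\bx_{V_l})$. Theorem~\ref{thm:exact} covers both conventions.

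In \cite{liu} the coefficients are fitted by least squares, for which no general mean-square bound is possible. To see this, take one input $\xi=\pm e^{-1/U}$, with a fair sign and an independent $U$ uniform on $(0,1)$. Fit a line to $y=\operatorname{sign}\xi$ from $m\ge2$ observations. For $0<t<1/e$, with probability at least $\frac12\{\log(1/t)\}^{-m}$, all observations lie in $[-t,t]$ and both signs occur. The slope is then
\[
\frac{\sum_{i<j}(\xi_i-\xi_j)(y_i-y_j)}{\sum_{i<j}(\xi_i-\xi_j)^2}\ge\frac1{m^2t}.
\]
Letting $t\to0$ shows that the mean squared error is infinite for every $m\ge2$.

\subsection{Stabilized network PCE}

Suppose that $m\ge2$ independent observations of all nodes are available. For a block $C$, let $\mu_C$ be the empirical law of $\bx_C$ if $C$ is inner, and the known input law otherwise. Let $\nu_k$, $\lambda_k$, and $\pi_k$ be the products of the $\mu_C$ over the blocks of $D_k$, $R_k$, and $U_k$, respectively. Then $\pi_k=\nu_k\otimes\lambda_k$ and $\pi_{k-1}=\mu_{B_k}\otimes\lambda_k$, and $\pi_K$ is the true law of $\bxi$. By (F1), every nonrandom measurable $f\ge0$ satisfies
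\begin{equation}\label{eq:mean}
\E\int f\,d\pi_k=\E f(\bx_{U_k}).
\end{equation}

In step $k$, let $(X_i,Z_i)$ be the observations of $(\bx_{B_k},\bx_{D_k})$. Choose an order $p_k$, and let $\bpsi$ list a basis of the polynomials of order at most $p_k$ that is orthonormal in $\mathcal L^2(\nu_k)$. As in \cite{liu}, it can be built by the Gram--Schmidt procedure within each block, followed by tensor products. Define the trimming function and two matrices by
\[
w(z)=\mathbf 1\{|\bpsi(z)|^2\le m-1\},\qquad
\widehat M=\frac1m\sum_{i=1}^mw(Z_i)\bpsi(Z_i)\bpsi(Z_i)^T,\qquad
M=\int w\,\bpsi\bpsi^Td\nu_k .
\]
The \emph{stabilized PCE} of a function $g$ of $\bx_{B_k}$ is $T_kg=\bth^T\bpsi$, where
\begin{equation}\label{eq:fit}
\Big\{I+\tfrac12(\widehat M-M)\Big\}\bth=\frac1m\sum_{i=1}^mw(Z_i)\bpsi(Z_i)g(X_i).
\end{equation}
Since $\widehat M\succeq0$ and $M\preceq I$, the matrix on the left is at least $I/2$. If nothing is trimmed, it equals $(I+\widehat M)/2$, the average of the matrices used by quasi-regression and least squares. Otherwise, computing $M$ takes an integration against the known measure $\nu_k$, but no further observations. The role of $|\bpsi|^2$ in stability is known from \cite{cohen}, and the idea of discounting points of high leverage appears in \cite{fw}.

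\begin{algorithm}[ht]
\caption{Stabilized Network PCE Algorithm}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $G$; the input laws; $m$ observations of all nodes; orders $p_1,\dots,p_K$.
\ENSURE A polynomial $\hat y$ in $\bxi$ and its Sobol indices.
\STATE Set $\hat y_0=y_0$.
\STATE For $k=1,\dots,K$, write $\hat y_{k-1}$ as a finite sum $\sum_jg_j(\bx_{B_k})c_j(\bx_{R_k})$, and set $\hat y_k=\sum_j(T_kg_j)(\bx_{D_k})\,c_j(\bx_{R_k})$ using eq.~\eqref{eq:fit}.
\STATE Compute the Sobol indices of $\hat y=\hat y_K$ from its orthonormal expansion.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical results}

The following assumption makes polynomials dense. Our finite-sample bound does not require it.

\begin{assumption}\label{ass:tail}
There is $c>0$ such that $\E e^{c|x_v|}<\infty$ for every node $v\ne v_y$.
\end{assumption}

The conditions of \cite{liu}, adapted from \cite{rahman}, include this assumption and also require a joint density for these nodes. A deterministic network with an intermediate node has no such density, because its law is supported on the graph of a function. A classical argument (cf.\ \cite{ernst}) shows that none is needed. Let $\bx$ be a vector of these nodes, and let $g(\bx)\in\mathcal L^2$ be orthogonal to all polynomials. By Assumption~\ref{ass:tail}, $\boldsymbol t\mapsto\E[g(\bx)e^{\mathrm i\boldsymbol t\cdot\bx}]$ is analytic in a complex neighborhood of the real space. All its derivatives vanish at zero, so $g(\bx)=0$. Thus polynomials are dense, and in particular $\epsilon_k(p)\to0$ as $p\to\infty$.

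Our first result removes the functions $\gamma^{(l)}$. Let $y^{(l)}=\E[y\mid\bx_{\An(V_l)}]$, which is a function of $\bx_{V_l}$ and equals $y$ in a deterministic network.

\begin{theorem}\label{thm:exact}
Under Assumptions \ref{ass:net} and \ref{ass:tail}, network PCE with exact coefficients satisfies, for any orders,
\begin{equation}\label{eq:exact}
\|\hat y^{(L)}-\bar y\|^2\le\sum_{l=1}^L\ \min_{P\in\Pi_{p^{(l)}}(\bx_{V_l})}\|y^{(l)}-P\|^2 .
\end{equation}
Hence $\hat y^{(L)}\to\bar y$ in mean square whenever $\min_lp^{(l)}\to\infty$. If $\Var\bar y>0$, all Sobol and total indices converge as well.
\end{theorem}

\begin{proof}
For each block $B$ of $V_{l-1}$, take $P_B\in\Pi_{p^{(l)}}(\bx_{\mathscr P(B)})$. By (F1),
\[
\E\prod_B\psi_BP_B=\prod_B\E[\psi_BP_B]=\prod_B\E[\hat\psi_BP_B]=\E\prod_B\hat\psi_BP_B .
\]
So the substitution in iteration $l$ is the orthogonal projection onto the span of the products $\prod_BP_B$. Under either convention of Sec.~\ref{sec:npce}, $\hat y^{(l)}=Q_l\hat y^{(l-1)}$, where $Q_l$ projects orthogonally onto a space of functions of $\bx_{V_l}$ that contains $\Pi_{p^{(l)}}(\bx_{V_l})$. The tower property gives $Q_ly^{(l-1)}=Q_ly^{(l)}$. Therefore
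\[
y^{(l)}-\hat y^{(l)}=(I-Q_l)y^{(l)}+Q_l\big(y^{(l-1)}-\hat y^{(l-1)}\big).
\]
The two terms are orthogonal and $\|Q_l\|\le1$, so eq.~\eqref{eq:exact} follows by induction. The remaining claims follow from the density of polynomials and eq.~\eqref{eq:panin}.
\end{proof}

The induction above is the familiar estimate for successive projections in tensor approximation \cite{grasedyck}. It does not apply to fitted coefficients, because the new error is no longer orthogonal to the inherited one. Lemma~\ref{lem:acc} is its replacement. It shows that squared errors still add if the bias of each step is controlled by the energy that the step removes.

\begin{lemma}\label{lem:acc}
Let $T_k:\mathcal H_{k-1}\to\mathcal H_k$, $k=1,\dots,K$, be linear contractions between Hilbert spaces, and let $\delta_k\in\mathcal H_k$. All of these may be random. Define
\[
e_0=0,\quad e_k=T_ke_{k-1}+\delta_k,\qquad u_K=0,\quad u_{k-1}=T_k^*(u_k+\delta_k),
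\]
and $\mathcal D_k(u)=\|u\|^2-\|T_k^*u\|^2$. Suppose that, for constants $\alpha_k,\beta_k\ge0$,
\[
\E\|\delta_k\|^2\le\alpha_k^2,\qquad \E\langle u_k,\delta_k\rangle\le\beta_k\{\E\mathcal D_k(u_k)\}^{1/2}.
\]
Then $(\E\|e_K\|^2)^{1/2}\le\alpha+2\beta$, where $\alpha=(\sum_k\alpha_k^2)^{1/2}$ and $\beta=(\sum_k\beta_k^2)^{1/2}$.
\end{lemma}

\begin{proof}
Since $T_k$ is a contraction,
\begin{align*}
\|e_k+u_k\|^2&=\|T_ke_{k-1}\|^2+2\langle e_{k-1},u_{k-1}\rangle+\|u_k+\delta_k\|^2\\
&\le\|e_{k-1}+u_{k-1}\|^2+\mathcal D_k(u_k+\delta_k).
\end{align*}
Summing over $k$ gives $\|e_K\|^2\le\Xi$, where
\begin{equation}\label{eq:xi}
\Xi:=\|u_0\|^2+\sum_k\mathcal D_k(u_k+\delta_k)=\sum_k\big\{\|\delta_k\|^2+2\langle u_k,\delta_k\rangle\big\}.
\end{equation}
The second expression follows from $\mathcal D_k(u_k+\delta_k)=\|u_k+\delta_k\|^2-\|u_{k-1}\|^2$ and $u_K=0$.

Put $x=(\E\Xi)^{1/2}$, which is finite because $\|u_k\|\le\sum_{j>k}\|\delta_j\|$. Each $\mathcal D_k^{1/2}$ is a seminorm bounded by the norm. The first expression in eq.~\eqref{eq:xi} and Minkowski's inequality therefore give $\{\sum_k\E\mathcal D_k(u_k)\}^{1/2}\le x+\alpha$. The second expression and the Cauchy--Schwarz inequality then give $x^2\le\alpha^2+2\beta(x+\alpha)$. Hence $x\le\alpha+2\beta$.
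\end{proof}

We apply the lemma with $\mathcal H_k=\mathcal L^2(\pi_k)$. The operator $T_k$ of eq.~\eqref{eq:fit} maps $\mathcal H_{k-1}$ to $\mathcal H_k$ by acting on $\bx_{B_k}$ with $\omega$ fixed, so that $\hat y_k=T_k\hat y_{k-1}$. The local error is $\delta_k=T_ky_{k-1}-y_k$. Let $\mathcal F_k$ be the $\sigma$-algebra generated by the empirical laws of $\bx_{\An(C)}$, taken separately for each inner block $C$ of $U_k$. It records the observations upstream of each such block, but not how those of different blocks are paired.

To allow unbounded outputs, define
\[
\tau(a)=\inf_{t\ge0}\big\{ta+\E(y^2-t)_+\big\}.
\]
Then $\tau(a)\le\|y\|_\infty^2a$, and $\tau(a)\to0$ as $a\to0$ for every $y\in\mathcal L^2$. Finally, put
\[
\sigma_k^2=\epsilon_k(p_k)^2+\tau\big(N_k(p_k)/(m-1)\big).
\]

\begin{lemma}\label{lem:step}
Under Assumption~\ref{ass:net}, $T_k$ is a contraction and $\E\|\delta_k\|^2\le8\sigma_k^2$. Moreover, every $\mathcal F_k$-measurable $u\in\mathcal H_k$ with $\E\|u\|^2<\infty$ satisfies
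\[
|\E\langle u,\delta_k\rangle|\le\sqrt{5/2}\;\sigma_k\{\E\mathcal D_k(u)\}^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $Q$ be the orthogonal projection of $\mathcal H_k$ onto the functions $\bth(\omega)^T\bpsi(z)$. Let $\widehat M$ and $M$ act on $\mathcal H_k$ by applying $Q$ and then multiplying the coefficient vector, so that $M=QwQ$. Put $\Delta=(\widehat M-M)/2$ and $A=I+\Delta$. The operator $A$ is self-adjoint and $\|A^{-1}\|\le2$. We have $T_kg=A^{-1}b_g$, where $b_g$ is the function whose coefficient vector is the right side of eq.~\eqref{eq:fit}. Note that $\pi_k$, $\bpsi$, $w$, and $M$ are $\mathcal F_k$-measurable.

\emph{Step 1: Contraction.} For $u\in\mathcal H_k$, put $\phi=A^{-1}u$. Then
\[
\langle u,T_kg\rangle=\langle\phi,b_g\rangle=\int\frac1m\sum_iw(Z_i)\,(Q\phi)(Z_i,\omega)\,g(X_i,\omega)\,d\lambda_k(\omega).
\]
The Cauchy--Schwarz inequality gives $\|T_k^*u\|^2\le\langle\phi,\widehat M\phi\rangle$. Expanding $u=\phi+\Delta\phi$ gives
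\[
\|u\|^2=\|\phi\|^2+\langle\phi,\widehat M\phi\rangle-\|wQ\phi\|^2+\|\Delta\phi\|^2 .
\]
Consequently,
\begin{equation}\label{eq:diss}
\mathcal D_k(u)\ge\|\Delta\phi\|^2+\|(I-Q)\phi\|^2+\|(1-w)Q\phi\|^2\ge0,
\end{equation}
and $T_k$ is a contraction.

\emph{Step 2: Size of the local error.} Define
\[
\bar b=Q(wy_k),\qquad r=y_k-\bar b=(I-Q)y_k+Q\big((1-w)y_k\big),\qquad \zeta=b_{y_{k-1}}-A\bar b .
\]
Then $\delta_k=A^{-1}\zeta-r$. Write $Y=y_{k-1}(F_k(z,\boldsymbol\eta_k),\omega)$, $s(z,\omega)=\E_{\boldsymbol\eta_k}Y^2$, and $h=\min\{1,|\bpsi|^2/(m-1)\}$. Set
\[
a_1^2=\E\int whs\,d\pi_k,\qquad a_2^2=\E\|(I-Q)y_k\|^2+\E\|(1-w)y_k\|^2 .
\]
The two parts of $r$ are orthogonal, so $\E\|r\|^2\le a_2^2$. We claim that
\begin{equation}\label{eq:a12}
a_1^2+a_2^2\le\sigma_k^2 .
\end{equation}
Comparing $Qy_k$ with any fixed $P$ in eq.~\eqref{eq:eps} and using eq.~\eqref{eq:mean} gives $\E\|(I-Q)y_k\|^2\le\epsilon_k(p_k)^2$. Since $y_k^2\le s$, and $h=1$ wherever $w=0$, the other two terms sum to at most $\E\int hs\,d\pi_k$. For $t\ge0$ we have $hs\le th+(s-t)_+$, and orthonormality gives $\int h\,d\nu_k\le N_k(p_k)/(m-1)$. Also $s(\bx_{U_k})\le\E[y^2\mid\bx_{\An(U_k)}]$, so eq.~\eqref{eq:mean} and Jensen's inequality give $\E\int(s-t)_+d\pi_k\le\E(y^2-t)_+$. This proves eq.~\eqref{eq:a12}.

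Now condition on $\mathcal F_k$. Form the array whose columns are the observations of the blocks of $D_k$ and the $m$ copies of $\boldsymbol\eta_k$. By (F1) and (F2), the columns are conditionally independent. Those of inner blocks are uniformly permuted, and the others are i.i.d. Thus Lemma~\ref{lem:perm} applies to each coordinate of
\[
\frac1m\sum_iw(Z_i)\bpsi(Z_i)\Big\{y_{k-1}(X_i,\omega)-\tfrac12\bar b(Z_i,\omega)\Big\},
\]
which is the coefficient vector of $b_{y_{k-1}}-\frac12\widehat M\bar b$. By eq.~\eqref{eq:yk}, this function has conditional mean $\bar b-\frac12M\bar b$, and its deviation from that mean is exactly $\zeta$. Hence
\[
\E[\zeta\mid\mathcal F_k]=0,\qquad \E\|\zeta\|^2\le\E\int wh\;\E_{\boldsymbol\eta_k}\big(Y-\tfrac12\bar b\big)^2d\pi_k .
\]
We have $Y-\frac12\bar b=(Y-\frac12y_k)+\frac12r$ and $\E_{\boldsymbol\eta_k}(Y-\frac12y_k)^2=s-\frac34y_k^2\le s$. Minkowski's inequality yields
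\begin{equation}\label{eq:zeta}
(\E\|\zeta\|^2)^{1/2}\le a_1+a_2/2 .
\end{equation}
Therefore $(\E\|\delta_k\|^2)^{1/2}\le2(a_1+a_2/2)+a_2\le\sqrt8\,\sigma_k$.

\emph{Step 3: Bias.} Let $u$ be $\mathcal F_k$-measurable and $\phi=A^{-1}u$. Using $u=\phi+\Delta\phi$,
\begin{align*}
\langle u,\delta_k\rangle&=\langle\phi,\zeta\rangle-\langle u,r\rangle\\
&=\langle u,\zeta\rangle-\langle\Delta\phi,\zeta+r\rangle-\langle(I-Q)\phi,(I-Q)y_k\rangle-\langle(1-w)Q\phi,(1-w)y_k\rangle .
\end{align*}
Both $u$ and $r$ are $\mathcal F_k$-measurable, so $\E\langle u,\zeta\rangle=\E\langle r,\zeta\rangle=0$. The Cauchy--Schwarz inequality and eq.~\eqref{eq:diss} give
\[
|\E\langle u,\delta_k\rangle|^2\le\E\mathcal D_k(u)\,\big\{\E\|\zeta\|^2+\E\|r\|^2+a_2^2\big\}.
\]
By eq.~\eqref{eq:zeta} and $a_1a_2\le a_1^2+a_2^2/4$, the last factor is at most $(a_1+a_2/2)^2+2a_2^2\le2a_1^2+\frac52a_2^2\le\frac52\sigma_k^2$.
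\end{proof}

The two lemmas yield the main result. In its statement, the norm refers to the true law of $\bxi$ and the expectation is over the sample.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:net}, for every $m\ge2$ and all orders $p_1,\dots,p_K$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\E\|\hat y-\bar y\|^2\le36\sum_{k=1}^K\Big\{\epsilon_k(p_k)^2+\tau\Big(\frac{N_k(p_k)}{m-1}\Big)\Big\}
\le36\sum_{k=1}^K\Big\{\epsilon_k(p_k)^2+\|y\|_\infty^2\frac{N_k(p_k)}{m-1}\Big\}.
\end{equation}
If $\Var\bar y>0$, the same bounds hold for $\Var(\bar y)\,\E[\mathrm{err}(\hat y,\bar y)^2]$. If Assumption~\ref{ass:tail} also holds, these errors tend to zero whenever
\[
\min_kp_k\to\infty\qquad\text{and}\qquad\max_kN_k(p_k)/m\to0 .
\]
\end{theorem}

\begin{proof}
The errors $e_k=\hat y_k-y_k$ satisfy $e_0=0$ and $e_k=T_ke_{k-1}+\delta_k$. Every inner block of $U_k$ is a block of $U_{k-1}$ or a subset of $\An(B_k)$, so $\mathcal F_k\subseteq\mathcal F_{k-1}$. Eq.~\eqref{eq:fit} uses the pairs $(X_i,Z_i)$ only through their empirical law. Hence $T_k$, $T_k^*$, and $\delta_k$ are $\mathcal F_{k-1}$-measurable.

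By downward induction from $u_K=0$, the element $u_k$ in Lemma~\ref{lem:acc} is $\mathcal F_k$-measurable and square-integrable. Lemma~\ref{lem:step} thus verifies the hypotheses of Lemma~\ref{lem:acc} with $\alpha_k=\sqrt8\,\sigma_k$ and $\beta_k=\sqrt{5/2}\,\sigma_k$. Since $\sqrt8+\sqrt{10}<6$ and $\pi_K$ is the law of $\bxi$, eq.~\eqref{eq:main} follows. The other claims follow from eq.~\eqref{eq:panin} and the limits of $\epsilon_k$ and $\tau$.
\end{proof}

The proof of eq.~\eqref{eq:main} uses the polynomial space of each step only through its dimension and its truncation error. It therefore also applies to sparse bases fixed in advance, with $N_k$ equal to the number of retained terms and $\epsilon_k$ defined accordingly.

We next show that eq.~\eqref{eq:main} is optimal. Call $G$ a \emph{tree} if every node other than $v_y$ has exactly one outgoing edge. A tree is graded and its blocks are single nodes, so each step corresponds to one non-source node $v$. We index $d_k$, $N_k$, and $\epsilon_k$ by that node.

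\begin{theorem}\label{thm:lower}
Let $G$ be a tree with $2\le d_v\le d$ for every non-source node $v$, and let $a(p)\ge0$ be any sequence tending to zero. Consider the networks on $G$ that satisfy Assumption~\ref{ass:net}, $|y|\le1$, and $\epsilon_v(p)\le a(p)$ for all $v$ and all $p\ge3d$. Let $\mathcal R_m$ be the minimax value of $\E\|\tilde y-\bar y\|^2$ over this class, among all estimators $\tilde y$ that use the input laws and $m\ge2$ observations of all nodes. Then
\[
\frac{(6d)^{-d}}{110}\,\rho\le\mathcal R_m\le72\,\rho,\qquad\text{where}\quad
\rho=\min\Big\{1,\ \sum_v\inf_{p\ge3d}\Big(a(p)^2+\frac{N_v(p)}m\Big)\Big\}.
\]
The lower bound already holds for deterministic networks.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}, or from $\tilde y=0$ when $\rho=1$. The lower bound hides random signs at rare points, as in \cite{ehkv}, at many nodes simultaneously. Let $\rho_v$ be the minimum of $1$ and the summand of $v$. Then $\rho_v>0$ and $\sum_v\rho_v\ge\rho$.

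\emph{Step 1: Selecting nodes.} For each non-source node, designate two distinct direct predecessors as its first and second. The \emph{channel} of a node $u$ starts at $u$, moves to its second predecessor, and then follows first predecessors until it reaches a source. The channel of a source is that node alone. The \emph{territory} of a non-source node $v$ consists of $v$ and the channels of its $d_v$ direct predecessors. These channels are disjoint.

A node is a non-initial member of at most one channel. Indeed, the start of that channel is found by walking toward $v_y$ until an edge leaving a second predecessor has been crossed. So each node belongs to at most two territories other than its own.

Order the non-source nodes by increasing distance to $v_y$. An earlier territory that meets the territory of $v$ must contain $v$, so there are at most two of them. Greedy coloring therefore splits the territories into three classes, each pairwise disjoint. One class, with node set $W$, has $\sum_{v\in W}\rho_v\ge\rho/3$.

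\emph{Step 2: Choosing parameters.} For $v\in W$, let $p_v$ be the least $p\ge3d$ with $a(p)^2<\rho_v/2$, and put
\[
q_v=\lfloor p_v/(3d)\rfloor\ge1,\qquad t_v=(6d)^{-d}\rho_v/16 .
\]
The definition of $\rho_v$ gives $\rho_v<2N_v(p_v)/m$. Also $N_v(p_v)\le(p_v+1)^{d_v}\le(6dq_v)^{d_v}$. Hence
\begin{equation}\label{eq:rare}
t_v\,q_v^{-d_v}\le1/(8m).
\end{equation}

\emph{Step 3: Constructing the networks.} Each channel in the territory of $v\in W$ carries an independent \emph{address} $j$. It takes each value in $\{1,\dots,q_v\}$ with probability $t_v^{1/d_v}/q_v$, and is $0$ otherwise. Every node of the channel has absolute value $1+\kappa j$, where $\kappa>0$ is a small constant. All other nodes have absolute value $1$, and all inputs are positive. Thus the address is generated at the source of the channel and copied along it.

For $v\in W$, take a table of signs indexed by $\{1,\dots,q_v\}^{d_v}$. Let $\chi_v$ be the entry at the addresses of its $d_v$ channels, with $\chi_v=1$ if any address is zero. The sign of a non-source node $v$ is the product of the signs of its direct predecessors, multiplied by $\chi_v$ if $v\in W$. This defines a deterministic network with $y=\prod_{v\in W}\chi_v$. Its input laws do not depend on the tables.

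We verify that the network belongs to the class. Consider the step $k$ that replaces a node $u$. Then
\[
y=\prod_{u'\in U_k}\operatorname{sign}x_{u'}\ \prod_{v\in W\cap(B_1\cup\dots\cup B_k)}\chi_v .
\]
A factor $\chi_v$ in this product is a function of $\bx_{R_k}$ unless $u$ lies in the territory of $v$.

If $u$ lies in no selected territory, its direct predecessors take the values $\pm1$. Then $y$ is their product times a function of $\bx_{R_k}$, and $\epsilon_u(p)=0$ for $p\ge d$.

If $u$ lies in the territory of $v\in W$, then $y=\chi_v\,c(\bx_{R_k})\prod_{u'\in\mathrm{pa}(u)}\operatorname{sign}x_{u'}$ with $|c|=1$. Each direct predecessor of $u$ takes at most $2q_v+2$ values. Interpolation on this grid gives $\epsilon_u(p)=0$ for $p\ge d(2q_v+1)$, and hence for $p\ge p_v$. For $3d\le p<p_v$, use the approximation $c(\bx_{R_k})\prod_{u'\in\mathrm{pa}(u)}x_{u'}$. Since $\Pr(\chi_v\ne1)\le t_v$, a sufficiently small $\kappa$ gives
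\[
\epsilon_u(p)\le2\sqrt{t_v}+(1+\kappa q_v)^d-1\le\sqrt{8t_v}\le\sqrt{\rho_v/2}\le a(p).
\]

\emph{Step 4: Bounding the risk.} Fill the tables with independent fair signs, and draw a test input independently of the sample. Let $E_v$ be the event that the test input selects an entry of the table of $v$ that no observation selects. By eq.~\eqref{eq:rare}, $\Pr(E_v)\ge7t_v/8$. These events are independent, since they involve disjoint sets of inputs.

On their union, the test output is a fair sign given the sample and the test input. Any estimator then has conditional mean squared error at least one. Therefore
\[
\mathcal R_m\ge1-\exp\Big(-\frac78\sum_{v\in W}t_v\Big)\ge1-\exp\Big(-\frac{7(6d)^{-d}\rho}{384}\Big)\ge\frac{(6d)^{-d}\rho}{110},
\]
where the last step uses $1-e^{-x}\ge x/2$ for $0\le x\le1$.
\end{proof}

\section{Applications}\label{sec:app}

We evaluate the bounds for one shallow and one deep network. Both calculations are analytical.

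\subsection{Welding process}

The welding model in \cite{liu} has eleven Gaussian inputs. The output is a polynomial of order $4$ in five inputs and the weld volume, and it is linear in the volume. The volume is a cubic polynomial in the other six inputs. It has no exponential moment, so the tail condition of \cite{liu} fails, but eq.~\eqref{eq:main} applies.

With $p_1=4$ and $p_2=3$, both truncation errors vanish, and
\[
\E\|\hat y-y\|^2\le36\Big\{\tau\Big(\frac{210}{m-1}\Big)+\tau\Big(\frac{84}{m-1}\Big)\Big\}.
\]
Since $|y|\le C(1+|\bxi|)^6$ for a constant $C$, we have $\tau(a)=O(a\log^6(1/a))$. All Sobol indices are thus estimated simultaneously with mean squared error $O(m^{-1}\log^6m)$. The two expansions have $294$ terms in total, whereas the full PCE of order $6$ in the inputs has $\binom{17}6=12{,}376$.

\subsection{Serial production line}

Consider $n$ stations with $x_0=\xi_0$, $x_j=f_j(x_{j-1},\xi_j,\eta_j)$, and $y=x_n\in[-1,1]$. This is a tree of depth $n$ with $d=2$. Suppose that the local truncation errors are at most $p^{-s}$ for $p\ge6$, where $s>0$. Theorem~\ref{thm:lower} gives
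\[
\mathcal R_m\asymp\min\big\{1,\ n\,m^{-s/(s+1)}\big\},
\]
with constants depending only on $s$. For small $\varepsilon$, a sample size of order $(n/\varepsilon)^{1+1/s}$ is therefore necessary and sufficient for mean squared error $\varepsilon$. Algorithm~\ref{alg} attains it with the same order, proportional to $m^{1/(2s+2)}$, at every station.

\section{Conclusion}\label{sec:concl}

Network PCE converges in mean square without any growth condition between its orders. With the stabilized fit in eq.~\eqref{eq:fit}, it also has a finite-sample bound in which the local errors add, whatever the depth of the network and the distributions of its intermediate nodes. The bound controls all Sobol indices simultaneously, and it is minimax optimal for prediction on trees with in-degrees between $2$ and a fixed $d$.

Several questions remain. We do not claim optimality on general DAGs, where a block can have many more predecessors than any single node, or on smaller classes with smooth node functions. Our lower bound concerns the prediction, and the indices alone may be easier to estimate. Finally, the analysis covers sparse bases fixed in advance but not their selection by the LASSO, as in the sparse model of \cite{liu}, because that selection makes the fitting operators nonlinear.

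\end{document}
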